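# Semi-discrete Gromov-Wasserstein Distances as Complete Invariants: Identifiability from Boundedly Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-discrete Gromov-Wasserstein (GW) distance compares a distribution on $\mathbb R^d$ with a measure on $N$ points. We ask whether, for some fixed $N$, these distances determine the distribution up to isometry. The answer depends on regularity. Any two non-isomorphic smooth compactly supported densities are told apart by a measure with $O(d^5)$ atoms, and more than $d/2$ atoms can be necessary. For distributions on a circle in the plane, no finite $N$ suffices. For the inner product variant of the GW distance, no finite $N$ suffices even for smooth planar densities. As an application, we obtain a metric on isomorphism classes of smooth densities, built from semi-discrete GW distances, whose empirical convergence rate is $n^{-1/2}$.

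## 1 Introduction

The Gromov-Wasserstein (GW) distance [13] compares two distributions through their internal geometry. For compactly supported probability measures $\mu,\nu$ on Euclidean spaces, its quadratic version is

$$\mathsf D(\mu,\nu)=\left(\min_{\pi\in\Pi(\mu,\nu)}\iint\left|\|x-x'\|^2-\|y-y'\|^2\right|^2d\pi\otimes\pi(x,y,x',y')\right)^{1/2},\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings. It vanishes exactly when $\mu$ and $\nu$ are *isomorphic*, that is, related by an isometry.

Estimation of $\mathsf D$ from samples deteriorates with the dimension [22]. Rioux, Goldfeld and Kato [16, 17] showed that the semi-discrete problem, in which $\nu$ has $N$ atoms, is much better behaved. Its value can be estimated at the rate $n^{-1/2}$, and under a condition on the atoms its solutions are partitions into Laguerre cells. Distances to small templates are also used as features in learning [21].

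This raises the question of how much the semi-discrete regime loses. Let $\mathcal P_N$ be the set of probability measures with at most $N$ atoms in a Euclidean space of any dimension. Write

$$\mu\sim_N\mu'\quad\text{if}\quad \mathsf D(\mu,\nu)=\mathsf D(\mu',\nu)\ \text{ for every }\nu\in\mathcal P_N .$$

*Is there an $N$, depending only on $d$, such that $\mu\sim_N\mu'$ forces two distributions on $\mathbb R^d$ to be isomorphic?* Approximating $\mu$ by atoms does not answer this, because the number of atoms needed diverges as $\mu'$ approaches $\mu$.

We show that the answer is yes for smooth compactly supported densities, and that the least such $N$ satisfies

$$d/2<N\lesssim d^5$$

(Theorems 1 and 2). No genericity, asymmetry, conditioning, or connectedness of the support is assumed. For general distributions the answer is no as soon as $d\ge2$ (Theorem 3).

The positive result relies on a feature of the cost studied in [16]: its Laguerre cells can have spherical boundaries. For the inner product GW distance, whose cells are polyhedral, the answer is no even for smooth densities.

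**Literature review.** For the 2-Wasserstein distance on $\mathbb R^d$, two atoms suffice. A Legendre transform in the weights recovers every one-dimensional projection of $\mu$; see Lemma 3.2 in [1], which treats general metric spaces. We use this transform as well. In the GW problem, however, the cuts cannot be prescribed, since their position is itself optimized. For the Gromov-Hausdorff distance, [12] gives non-isometric spaces with equal distances to all regular simplices.

Gromov's reconstruction theorem [10] identifies a metric measure space from its random distance matrices of all sizes. What can be recovered from distance distributions is studied in [4, 14]. Those invariants are averages, whereas (1) is an extremum.

Closer in spirit are max filters, which separate the orbits of a compact group using generic templates [5, 15], and the finite witness theorems [2, 9, 19]. These results concern finite-dimensional families, and the number of measurements grows with the dimension of the family. Here the family is infinite-dimensional and the size of each template is bounded.

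Isomorphism tests based on the GW distance are developed for finitely supported distributions in [17, 18]. To our knowledge, identifiability from semi-discrete GW distances with a fixed number of atoms has not been studied.

## 2 Notation and preliminaries

All measures are compactly supported. We write $\mathbb B(r)$ for the closed ball of radius $r$ about $0$, $O(d)$ for the orthogonal group, and $\langle\cdot,\cdot\rangle_F$ for the Frobenius inner product. Set

$$M_2(\mu)=\int\|x\|^2d\mu,\qquad \mathsf C(\mu)=\iint\|x-x'\|^4d\mu\otimes\mu,\qquad R(\mu)=\max_{x\in\mathrm{spt}(\mu)}\|x\|.$$

A smooth function is *flat* at a point if it vanishes there together with all its derivatives. We let $\mathcal H$ be the linear span of $1,x_1,\dots,x_d,\|x\|^2$.

### 2.1 Partitions

Let $p=(p_i)_{i\in I}$ be a finite probability vector. A *partition* of $\mu$ with weights $p$ is a tuple $\boldsymbol\mu=(\mu_i)_{i\in I}$ of nonnegative measures, called cells, with masses $p_i$ and sum $\mu$. These form a convex set $\mathfrak P_\mu(p)$, which is compact and metrizable in the weak topology.

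Define the matrix $B(\boldsymbol\mu)$ by $B_{ii}=0$ and

$$B_{ij}=\int e_j\,d\mu_i\quad(i\ne j),\qquad\text{where } e_j(x)=\int\|x-x'\|^2d\mu_j(x').$$

When the weights are positive, let $c_i$ and $v_i$ be the mean and total variance of $\mu_i/p_i$. Then

$$e_j(x)=p_j\left(\|x-c_j\|^2+v_j\right),\qquad E_{ij}:=\frac{B_{ij}}{p_ip_j}=\|c_i-c_j\|^2+v_i+v_j\quad(i\neq j).\tag{2}$$

For four distinct indices, it follows that

$$2\langle c_i-c_j,c_k-c_l\rangle=E_{il}+E_{jk}-E_{ik}-E_{jl}.\tag{3}$$

### 2.2 Gromov-Wasserstein distance

Couplings of $\mu$ with $\nu=\sum_ip_i\delta_{y_i}$ correspond to partitions. With $W_{ij}=\|y_i-y_j\|^2$,

$$\mathsf D(\mu,\nu)^2=\mathsf C(\mu)+\mathsf C(\nu)-2L_\mu(p,W),\qquad L_\mu(p,W)=\max_{\boldsymbol\mu\in\mathfrak P_\mu(p)}\langle W,B(\boldsymbol\mu)\rangle_F .\tag{4}$$

The same formula applies to any finite metric measure space, with $W$ its matrix of squared distances. We denote the set of maximizers by $\mathrm{Opt}_\mu(p,W)$. It is compact and upper semicontinuous in $W$.

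The function $L_\mu(p,\cdot)$ is convex, and $B(\boldsymbol\mu)$ is a subgradient for each maximizer $\boldsymbol\mu$. Hence all maximizers share the same $B$ at every point of differentiability, and so for almost every $W$.

Let $\mathcal W$ be the set of symmetric matrices with zero diagonal that are negative definite on $\{\lambda:\sum_i\lambda_i=0\}$. It is open among symmetric matrices with zero diagonal. By Schoenberg's criterion, it consists of the squared distance matrices of affinely independent points. Taking $\nu$ to be a point mass in (4) recovers $\mathsf C(\mu)$, so

$$\mu\sim_N\mu'\ \Longrightarrow\ L_\mu(p,W)=L_{\mu'}(p,W)\quad\text{whenever }|I|\le N\text{ and }W\in\mathcal W.\tag{5}$$

For centered $\mu,\nu$ and $(X,Y)\sim\pi\in\Pi(\mu,\nu)$, expanding the squares gives

$$\iint\|x-x'\|^2\|y-y'\|^2d\pi\otimes\pi=2M_2(\mu)M_2(\nu)+2\,\mathbb E\left[\|X\|^2\|Y\|^2\right]+4\left\|\mathbb E[XY^\intercal]\right\|_F^2.\tag{6}$$

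Linearizing the last term yields the variational form of [22], with costs $c_A(x,y)=-4\|x\|^2\|y\|^2-32x^\intercal Ay$. Note that $c_A(\cdot,y)\in\mathcal H$.

The *inner product* GW distance is obtained by using $\langle x,x'\rangle$ and $\langle y,y'\rangle$ in place of the squared distances in (1).

## 3 Structural properties

The cells associated with $c_A$ are bounded by spheres with centers in the range of $A$, or by hyperplanes with normals in that range. To examine $\mu$ in every direction, we first need a target for which the optimal $A$ has rank $d$. Related rank conditions appear in the study of optimal maps [8].

**Proposition 1** (Targets of full rank). *There is an integer $n_d=O(d^5)$ with the following property. For every centered $\mu$ on $\mathbb R^d$ with a bounded density, there is $\nu\in\mathcal P_{n_d+1}$ such that $\int xy^\intercal d\pi$ has rank $d$ for every optimal plan $\pi$ in (1).*

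The number of atoms does not depend on how elongated $\mu$ is. The proof, in Appendix A.1, repeatedly splits atoms. It produces a cell that is thin in all directions found so far, so that its best bisection must reveal a new direction.

Splitting one more atom of this target gives access to integrals of test functions, up to a maximum over orthogonal maps.

**Proposition 2** (Reduction to orthogonal maps). *Let $\mu,\mu'$ be centered measures on $\mathbb R^d$ with bounded densities. Let $0<r<\min\{R(\mu),R(\mu')\}$ and $k\ge1$. If $\mu\sim_{n_d+k}\mu'$, there are nonempty compact sets $S,S'\subset O(d)$ such that*

$$\max_{O\in S}\int\gamma(O^\intercal x)\,d\mu(x)=\max_{O\in S'}\int\gamma(O^\intercal x)\,d\mu'(x)\tag{7}$$

*for every $\gamma$ that is a maximum of at most $k$ functions in $\mathcal H$ and vanishes outside $\mathbb B(r)$.*

See Appendix A.2 for the proof. The sets $S,S'$ index the optimal cross-correlation matrices. They need not be finite, nor consist of symmetries of the measures. The main theorem overcomes this nonuniqueness.

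**Theorem 1** (Identifiability of smooth densities). *There is an integer $N_d=O(d^5)$ such that any two probability measures $\mu,\mu'$ with densities in $C_c^\infty(\mathbb R^d)$ and $\mu\sim_{N_d}\mu'$ are isomorphic.*

The proof, in Appendix A.3, applies (7) to functions built from nearly concentric balls. At each radius, the orthogonal maps that match $\mu$ and $\mu'$ to infinite order in the center form a coset, if there are any. A dimension count shows that any bounded number of these cosets intersect. A Helly-type theorem of Domokos and Szabó [7] then gives one map that works at all radii.

The number of atoms must grow with the dimension.

**Theorem 2** (Lower bound). *If $d\ge2k+2$, there is a one-parameter family of pairwise non-isomorphic measures with densities in $C_c^\infty(\mathbb R^d)$ that have the same distance $\mathsf D$ to every probability measure on $\mathbb R^k$. In particular, Theorem 1 fails with any $N\le d/2$ in place of $N_d$.*

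The next result shows that Theorem 1 extends neither to singular measures nor to the inner product cost.

**Theorem 3** (Failure for every number of atoms). *Fix $N$.*

1. *There are arbitrarily many pairwise non-isomorphic measures on the unit circle in $\mathbb R^2$, with smooth positive densities with respect to arc length, that have the same distance $\mathsf D$ to every metric measure space with at most $N$ points.*
2. *There are arbitrarily many pairwise non-isomorphic centered measures with densities in $C_c^\infty(\mathbb R^2)$ that have the same inner product GW distance to every $\nu\in\mathcal P_N$.*

Theorems 2 and 3 are proved in Appendices A.4 and A.5.

**Remark 1** (Role of spherical cells). The examples in Theorem 3 encode a long binary word by small marks at the vertices of a regular polygon. Boundedly many lines meet boundedly many marks, and every pattern of bounded size occurs in some rotation of a random word. If the marks have positive area, a single circle can cut through all of them, and the quadratic cost permits such a cut. If the marks are arcs of the unit circle, a generic circle again meets at most two.

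## 4 Statistical properties

For probability measures on $\mathbb B(1)\subset\mathbb R^d$, define

$$\Delta_N(\mu,\mu')=\sup\left\{\left|\mathsf D(\mu,\nu)^2-\mathsf D(\mu',\nu)^2\right|:\nu\in\mathcal P_N,\ \mathrm{diam}(\mathrm{spt}(\nu))\le1\right\}.$$

This is a pseudometric on isomorphism classes. Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu$.

**Corollary 1** (A metric with parametric sample complexity). *There is a universal constant $C$ such that every probability measure $\mu$ on $\mathbb B(1)$ satisfies*

$$\mathbb E\left[\Delta_N(\hat\mu_n,\mu)\right]\le C\sqrt{Nd/n}.$$

*For $N\ge N_d$, $\Delta_N$ is a metric on isomorphism classes of smooth densities supported in $\mathbb B(1)$.*

The rate is obtained by making the argument of Theorem 3 in [16] uniform in $\nu$; see Appendix A.6. The new content is that one fixed $N$ gives a metric.

In particular, take $N=N_d$ and reject the hypothesis of isomorphism when $\Delta_N(\hat\mu_n,\hat\mu'_n)>2C\alpha^{-1}\sqrt{Nd/n}$. By Markov's inequality, this test has level $\alpha$ for every $n$. It is consistent against every non-isomorphic smooth pair.

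## 5 Conclusion

Semi-discrete GW distances with polynomially many atoms form a complete invariant of smooth compactly supported densities. No bounded number of atoms does so for general measures when $d\ge2$.

Our bounds do not determine the optimal order of $N_d$, and they leave open the case of densities of finite or no smoothness. We also give no quantitative lower bound on $\Delta_{N_d}$ in terms of $\mathsf D$, and no efficient algorithm for computing it.

## References

[1] M. Alattar, M. Che, and D. Lenze, *Two-point measures and isometric rigidity of Wasserstein spaces*, arXiv:2612.25660 (2026).

[2] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, *Neural injective functions for multisets, measures and graphs via a finite witness theorem*, NeurIPS, 2023.

[3] T. W. Anderson and H. Rubin, *Statistical inference in factor analysis*, Proc. Third Berkeley Symposium, vol. 5, 1956, pp. 111–150.

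[4] M. Boutin and G. Kemper, *On reconstructing n-point configurations from the distribution of distances or areas*, arXiv:math/0304192 (2003).

[5] J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer, *Group-invariant max filtering*, arXiv:2205.14039 (2022).

[6] M. J. Collins, *On Jordan's theorem for complex linear groups*, J. Group Theory **10** (2007), 411–423.

[7] M. Domokos and E. Szabó, *Helly dimension of algebraic groups*, J. London Math. Soc. **84** (2011), 19–34; arXiv:0911.0404.

[8] T. Dumont, T. Lacombe, and F.-X. Vialard, *On the existence of Monge maps for the Gromov-Wasserstein problem*, Found. Comput. Math. **25** (2025).

[9] N. Dym and S. J. Gortler, *Low dimensional invariant embeddings for universal geometric learning*, arXiv:2205.02956 (2022).

[10] M. Gromov, *Metric structures for Riemannian and non-Riemannian spaces*, Birkhäuser, 1999.

[11] S. Helgason, *The Radon transform*, 2nd ed., Birkhäuser, 1999.

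[12] A. O. Ivanov and A. A. Tuzhilin, *Geometry of compact metric space in terms of Gromov-Hausdorff distances to regular simplexes*, arXiv:1607.06655 (2016).

[13] F. Mémoli, *Gromov-Wasserstein distances and the metric approach to object matching*, Found. Comput. Math. **11** (2011), 417–487.

[14] F. Mémoli and T. Needham, *Distance distributions and inverse problems for metric measure spaces*, arXiv:1810.09646 (2018).

[15] D. G. Mixon and Y. Qaddura, *Injectivity, stability, and positive definiteness of max filtering*, arXiv:2212.11156 (2022).

[16] G. Rioux, Z. Goldfeld, and K. Kato, *Semi-discrete Gromov-Wasserstein distances: Existence of Gromov-Monge maps and statistical theory*, Optimal Transport and Machine Learning Workshop, NeurIPS, 2023.

[17] G. Rioux, Z. Goldfeld, and K. Kato, *Limit laws for Gromov-Wasserstein alignment with applications to testing graph isomorphisms*, arXiv:2410.18006 (2024).

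[18] G. Rioux, J. Marks, R. Passeggeri, and Z. Goldfeld, *Discrete Gromov-Wasserstein duality: Algorithms and isomorphism testing*, arXiv:2609.03094 (2026).

[19] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci. **12** (2002), 553–583.

[20] A. W. van der Vaart and J. A. Wellner, *Weak convergence and empirical processes*, Springer, 1996.

[21] C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, and N. Courty, *Template based graph neural network with optimal transport distances*, NeurIPS, 2022.

[22] Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. K. Sriperumbudur, *Gromov-Wasserstein distances: Entropic regularization, duality, and sample complexity*, arXiv:2212.12848 (2022).

## A Proof of main results

### A.1 Proof of Proposition 1

By scaling, assume that the centered measure $\mu$ is supported in $\mathbb B(1)$.

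We first describe the effect of splitting an atom. Fix $(p,W)$ with $W\in\mathcal W$. Replace an index $i$ by finitely many new indices with nonnegative weights summing to $p_i$, and call the resulting weights $\tilde p$. Let $\tilde W$ be obtained by repeating the $i$-th row and column of $W$. A partition with weights $\tilde p$ *refines* the partition obtained by adding up its new cells.

**Lemma 1** (Splitting an atom). *Let $H$ be symmetric with zero diagonal. Assume $\lambda^\intercal H\lambda\le0$ whenever $\lambda$ is supported on the new indices and sums to zero. Set*

$$W_\epsilon=\tilde W+\epsilon H+\epsilon^{3/2}(\mathbf 1\mathbf 1^\intercal-\mathrm{Id}).$$

*Then $W_\epsilon\in\mathcal W$ for small $\epsilon>0$, and*

$$\lim_{\epsilon\downarrow0}\frac{L_\mu(\tilde p,W_\epsilon)-L_\mu(p,W)}{\epsilon}=\max\langle H,B(\tilde{\boldsymbol\mu})\rangle_F,\tag{8}$$

*where the maximum is over all refinements $\tilde{\boldsymbol\mu}\in\mathfrak P_\mu(\tilde p)$ of members of $\mathrm{Opt}_\mu(p,W)$. Every limit point of $\mathrm{Opt}_\mu(\tilde p,W_\epsilon)$ as $\epsilon\downarrow0$ is a maximizer in (8).*

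*Proof.* Let $\lambda\ne0$ sum to zero, and obtain $\bar\lambda$ by adding up its new coordinates. Then $\lambda^\intercal\tilde W\lambda=\bar\lambda^\intercal W\bar\lambda\le-a\|\bar\lambda\|^2$ for some $a>0$. Also, $\lambda$ is within $O(\|\bar\lambda\|)$ of a vector covered by the assumption on $H$. Hence, for some $b$ independent of $\lambda$,

$$\lambda^\intercal W_\epsilon\lambda\le-a\|\bar\lambda\|^2+b\epsilon\|\bar\lambda\|\|\lambda\|-\epsilon^{3/2}\|\lambda\|^2 .$$

This is negative once $b^2\epsilon^{1/2}<4a$.

The value of $\langle\tilde W,B\rangle_F$ at a partition equals the value of $\langle W,B\rangle_F$ at the partition it refines, and every partition has a refinement. So $L_\mu(\tilde p,\tilde W)=L_\mu(p,W)$, and the feasible set in (8) is $\mathrm{Opt}_\mu(\tilde p,\tilde W)$.

Let $m$ be the maximum in (8), and let $\tilde{\boldsymbol\mu}_\epsilon\in\mathrm{Opt}_\mu(\tilde p,W_\epsilon)$. Then

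$$m-O(\epsilon^{1/2})\le\frac{L_\mu(\tilde p,W_\epsilon)-L_\mu(p,W)}\epsilon\le\langle H,B(\tilde{\boldsymbol\mu}_\epsilon)\rangle_F+O(\epsilon^{1/2}).$$

All limit points of $\tilde{\boldsymbol\mu}_\epsilon$ lie in $\mathrm{Opt}_\mu(\tilde p,\tilde W)$, which proves the remaining claims. □

Call $(p,W)$ *$\delta$-admissible* if it has a distinguished index $0$, all weights are positive, $W\in\mathcal W$, and

$$p_0=1-\delta,\qquad|W_{0i}-1|<\delta,\qquad W_{ij}<\delta\quad(i,j\ne0).$$

**Lemma 2** (The central cell). *Let $r<R(\mu)$. For all sufficiently small $\delta$, the following holds for every $\delta$-admissible $(p,W)$, every $\boldsymbol\mu\in\mathrm{Opt}_\mu(p,W)$, and every $i\neq0$. Some sphere has $\mathrm{spt}(\mu_0)$ weakly inside it and $\mathrm{spt}(\mu_i)$ weakly outside it, and $\mu_i(\mathbb B(r))=0$.*

*Proof.* Put $\phi_i=\sum_jW_{ij}e_j$. The derivative of $\langle W,B\rangle_F$ in a direction $(\sigma_i)$ is $2\sum_i\int\phi_i\,d\sigma_i$. Exchanging small masses between cells $0$ and $i$ therefore gives

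$$(\phi_i-\phi_0)(x)\le(\phi_i-\phi_0)(x')\qquad\text{for }x\in\mathrm{spt}(\mu_0),\ x'\in\mathrm{spt}(\mu_i).$$

We have $\phi_i-\phi_0=W_{i0}e_0+\sum_{j\ne0}(W_{ij}-W_{0j})e_j$, and centering gives $\|p_0c_0\|\le\delta$. By (2), this function has quadratic coefficient $1+O(\delta)$ and linear coefficient $O(\delta)$, with universal constants. Thus $\|x-u\|\le\|x'-u\|$ for all such $x,x'$ and some $u$ with $\|u\|=O(\delta)$. This proves the first claim.

Fix $r'\in(r,R(\mu))$. If $\delta<\mu(\{\|x\|>r'\})$, then $\mathrm{spt}(\mu_0)$ contains a point of norm greater than $r'$. Hence $\|x'\|\ge r'-O(\delta)>r$ on $\mathrm{spt}(\mu_i)$ for small $\delta$. □

Fix such a $\delta$. Call a nonempty compact set $\mathcal K\subset\mathfrak P_\mu(p)$ *forced* if each of its open neighborhoods contains $\mathrm{Opt}_\mu(p,W)$ for some $\delta$-admissible $(p,W)$.

We use two operations. Each splits a cell $\mu_i$, $i\ne0$, into $\mu_{i^+}+\mu_{i^-}$.

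* A *cut* prescribes two positive masses and two distinct indices $j,l\ne i$. It maximizes $\int\langle c_j-c_l,x\rangle\,d\mu_{i^+}$.
* A *bisection* uses equal masses and maximizes $\|c_{i^+}-c_{i^-}\|$.

Since $\mu$ has a density, a cut with $c_j\neq c_l$ divides the cell by a hyperplane normal to $c_j-c_l$. A bisection is also given by a hyperplane. Indeed, if $w\ne0$ is its difference of means, then it also maximizes $\langle w,c_{i^+}-c_{i^-}\rangle$.

**Lemma 3** (Operations on forced sets). *Let $\mathcal K$ be forced.*

1. *$\mathcal K$ has a forced subset on which $B$ is constant.*
2. *The set of all outcomes of a given cut or bisection, applied to all members of $\mathcal K$, is forced.*

*Proof.* For 1, choose admissible $W_m$ such that $\mathrm{Opt}_\mu(p,W_m)$ lies in the open $1/m$-neighborhood of $\mathcal K$. This persists under small changes of $W_m$, so we may assume that $B$ is constant on $\mathrm{Opt}_\mu(p,W_m)$. A subsequential Hausdorff limit of these compact sets is the required subset.

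For 2, let $\Gamma(\boldsymbol\mu)$ be the set of outcomes for $\boldsymbol\mu\in\mathfrak P_\mu(p)$. If $\boldsymbol\mu^m\to\boldsymbol\mu$, any splitting of $\mu_i$ can be carried along optimal 1-Wasserstein couplings to splittings of $\mu_i^m$ that converge to it. The objectives are continuous, so $\Gamma$ has closed graph. In particular, $\Gamma(\mathcal K)$ is compact.

Let $\mathcal U\supset\Gamma(\mathcal K)$ be open. Then $\{\boldsymbol\mu:\Gamma(\boldsymbol\mu)\subset\mathcal U\}$ is an open neighborhood of $\mathcal K$. It contains $\mathrm{Opt}_\mu(p,W)$ for some admissible $W$. Apply Lemma 1 with the following symmetric $H$, whose unspecified entries are zero.

* For a cut, take $H_{i^+l}=1/p_l$ and $H_{i^+j}=-1/p_j$. By (2), $\langle H,B\rangle_F$ is $4\int\langle c_j-c_l,x\rangle\,d\mu_{i^+}$ plus a function of the unrefined partition.
* For a bisection, take $H_{i^+i^-}=1$. Then $\langle H,B\rangle_F=p_i^2\left(v_i+\frac14\|c_{i^+}-c_{i^-}\|^2\right)$.

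In both cases $H$ satisfies the assumption of Lemma 1, and every maximizer in (8) lies in $\Gamma(\mathrm{Opt}_\mu(p,W))\subset\mathcal U$. So $\mathrm{Opt}_\mu(\tilde p,W_\epsilon)\subset\mathcal U$ for small $\epsilon$. Since $W_\epsilon\to\tilde W$, the pair $(\tilde p,W_\epsilon)$ is admissible for small $\epsilon$. □

A slab of small mass need not be thin, since it may cross a gap in the support. The next lemma gives a short list of quantiles at which this cannot happen simultaneously.

Let $\mathcal C$ be the class of intersections of at most $3d$ sets $\{h\ge0\}$ with $h\in\mathcal H$. For a set $\Omega$ with $\mu(\Omega)>0$ and a unit vector $\xi$, let $q_{\Omega,\xi}$ be the quantile function of $\langle\xi,\cdot\rangle$ under $\mu(\cdot\mid\Omega)$.

**Lemma 4** (Thin slabs). *Let $M=(d+1)\big(3d(d+1)(d+2)+d\big)+1$. For all sufficiently small $\beta>0$, with $\eta=\beta^{d+1}$, there are disjoint intervals $[t_a,t_a+3\eta]\subset(0,1)$, $1\le a\le M$, such that*

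$$\min_{a}\left\{q_{\Omega,\xi}(t_a+3\eta)-q_{\Omega,\xi}(t_a)\right\}\le\beta^d$$

*for every unit vector $\xi$ and every $\Omega\in\mathcal C$ with $\mu(\Omega)\ge\eta^d$.*

*Proof.* Implicit constants here depend only on $d$. The sets $\{h\ge0\}$ have VC dimension at most $\dim\mathcal H=d+2$. They therefore admit $\zeta$-nets in $L^1(\mu)$ of size $O(\zeta^{-(d+2)})$, by Theorem 2.6.4 in [20].

Take $\zeta=\eta^{d+1}/(3d)$, intersect members of the net, and take an $\eta$-net of the unit sphere. This gives a list of $O(\beta^{-(M-1)})$ pairs $(\Omega',\xi')$ with $\mu(\Omega')>0$. Every $(\Omega,\xi)$ in the statement has a listed pair satisfying

$$\mu(\Omega\triangle\Omega')\le\eta\,\mu(\Omega),\qquad\|\xi-\xi'\|\le\eta.$$

The two conditional measures then differ by at most $\eta$ on every set. Writing $q,q'$ for the two quantile functions, and using $\mathrm{spt}(\mu)\subset\mathbb B(1)$, we get

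$$q(t+3\eta)-q(t)\le q'(t+4\eta)-q'(t-\eta)+2\eta.\tag{9}$$

Let $t$ be uniform on $[1/4,3/4]$. Since $q'$ is monotone with values in $[-1,1]$, the difference $q'(t+4\eta)-q'(t-\eta)$ has mean at most $20\eta$. It exceeds $\beta^d/2$ with probability at most $40\beta$.

Draw $t_1,\dots,t_M$ independently in this way. The probability that all $M$ differences exceed $\beta^d/2$ for some listed pair is $O(\beta^{-(M-1)})(40\beta)^M=O(\beta)$. The probability that two intervals overlap is $O(\eta)$. For small $\beta$, some choice avoids both events, and $2\eta\le\beta^d/2$. Now (9) proves the claim. □

Call a partition *spanning* if it has $3d$ disjoint pairs of nonzero indices, arranged in three groups of $d$ pairs, such that the differences of means within each group form a basis of $\mathbb R^d$. This is an open condition.

**Lemma 5** (Spanning partitions). *Let $n_d=4+3d(4M+2)$. There is a $\delta$-admissible $(p,W)$ with at most $n_d$ nonzero indices for which every optimal partition is spanning.*

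*Proof.* Implicit constants in this proof depend only on $d$, $\delta$, and the bound on the density. We take $\beta$ small and $\eta=\beta^{d+1}$.

Begin with the forced set $\mathrm{Opt}_\mu((1-\delta,\delta),W)$, where $W_{01}=1$. By Lemma 2, its cell $\mu_1$ is always the restriction of $\mu$ to a set $\{h\ge0\}$, $h\in\mathcal H$. Bisect this cell and then both halves. We apply the procedure below to three of the four resulting cells, one after another. Each application produces one group of pairs and changes no cell outside the one it starts from.

After $k$ rounds, $0\le k\le d-1$, we have a forced set with $k$ designated pairs of indices and one designated working index. Every member of this set has the following properties.

* The pairs have nonzero differences of means $w_1,\dots,w_k$. The unit vectors $\hat w_j=w_j/\|w_j\|$ satisfy $|\langle\hat w_i,\hat w_j\rangle|\lesssim\beta$ for $i\ne j$.
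* The working cell is $\mu|_\Omega$, where $\Omega$ is an intersection of $3k+3$ sets $\{h\ge0\}$ and $\mu(\Omega)=\frac\delta4(\eta/2)^k$.
* For each $j\le k$, the set $\Omega$ lies in a slab of width $\beta^d$ normal to $\hat w_j$.

These hold for $k=0$. A round consists of two steps.

*Finding a new direction.* Bisect $\Omega$ into $\Omega'$ and $\Omega''$, and bisect $\Omega'$. The two halves of $\Omega'$ form the new pair, with difference of means $w_{k+1}$.

Let $\xi$ be a unit vector orthogonal to $w_1,\dots,w_k$. The slab normals are nearly orthonormal, so the sections of $\Omega'\cap\mathbb B(1)$ normal to $\xi$ have volume $\lesssim\beta^{dk}$. Hence the law of $\langle\xi,\cdot\rangle$ under $\mu(\cdot\mid\Omega')$ has density $\lesssim\beta^{dk}/\eta^k=\beta^{-k}$.

Splitting at the median of this law separates the means by $\gtrsim\beta^k$. A bisection does at least as well, so $\|w_{k+1}\|\gtrsim\beta^k$. Both new means lie in each of the $k$ slabs, and therefore

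$$|\langle\hat w_{k+1},\hat w_j\rangle|\le\frac{\beta^d}{\|w_{k+1}\|}\lesssim\beta^{d-k}\le\beta\qquad(j\le k).$$

If $k+1=d$, the vectors $w_j$ form a basis for small $\beta$, and we stop.

*Making the working cell thin.* Otherwise, $\Omega''\in\mathcal C$ and $\mu(\Omega'')\ge\eta^d$ for small $\beta$. Cut $\Omega''$ in the direction $w_{k+1}$ at the $4M$ quantile levels $t_a,t_a+\eta,t_a+2\eta,t_a+3\eta$ from Lemma 4.

For each $a$, this gives three consecutive slabs. Let $c_a^-$ and $c_a^+$ be the means of the first and third. With $q=q_{\Omega'',\hat w_{k+1}}$,

$$q(t_a+2\eta)-q(t_a+\eta)\le\langle\hat w_{k+1},c_a^+-c_a^-\rangle\le q(t_a+3\eta)-q(t_a).\tag{10}$$

By Lemma 3, the resulting set of partitions is forced, and we may pass to a forced subset on which $B$ is constant. By (3), each number $\langle w_{k+1},c_a^+-c_a^-\rangle$ is constant on this subset. Choose an index $a$ minimizing it.

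The same $a$ then minimizes the middle term of (10) in every member. By Lemma 4 and (10), the middle slab for this $a$ has width at most $\beta^d$ in every member. Taking it as the new working cell completes the round.

Each round adds at most $4M+2$ cells. After the three applications, we have a forced set of spanning partitions with at most $n_d$ nonzero indices. Since spanning is an open condition, the lemma follows. □

*Proof of Proposition 1.* Let $\nu=\sum_ip_i\delta_{y_i}$ realize the pair $(p,W)$ from Lemma 5, and take any optimal partition. Suppose $\xi^\intercal\sum_ip_ic_iy_i^\intercal=0$. The numbers $p_i\langle\xi,c_i\rangle$ sum to zero and the $y_i$ are affinely independent, so all these numbers vanish. The partition is spanning, so $\xi=0$. □

### A.2 Proof of Proposition 2

After a common rescaling, both measures are supported in $\mathbb B(1)$. Choose $\delta$ so that Lemma 2 applies to both with the given $r$, and take $(p,W)$ from Lemma 5 for $\mu$.

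Perturb $W$ slightly so that $L_\mu(p,\cdot)$ is differentiable at $W$. Admissibility and the conclusion of Lemma 5 persist. By (5), all members of $\mathrm{Opt}_\mu(p,W)\cup\mathrm{Opt}_{\mu'}(p,W)$ now have the same matrix $B$.

Fix one optimal partition of $\mu$, and mark its quantities with a superscript $\circ$. We claim that every optimal partition of $\mu$ or $\mu'$ satisfies

$$c_i=Oc_i^\circ,\qquad v_i=v_i^\circ\qquad\text{for all }i,\tag{11}$$

for some $O\in O(d)$. The argument is akin to the identification of a factor model from off-diagonal covariances [3].

Use the three groups of pairs of the fixed partition. Let $U_1,U_2,U_3$ be the $d\times d$ matrices whose columns are the corresponding differences of means. Each $U_a^\circ$ is invertible. By (3), $U_a^\intercal U_b=(U_a^\circ)^\intercal U_b^\circ$ for $a\ne b$. Thus the matrices $T_a=U_a(U_a^\circ)^{-1}$ satisfy $T_a^\intercal T_b=\mathrm{Id}$ for all $a\ne b$. It follows that $T_1=T_2=T_3$, and this common matrix $O$ is orthogonal.

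Given any $i\ne j$, some group involves neither index. Applying (3) to $(i,j)$ and the pairs of that group gives $c_i-c_j=O(c_i^\circ-c_j^\circ)$. Centering then gives $c_i=Oc_i^\circ$. By (2), $v_i+v_j=v_i^\circ+v_j^\circ$ for all $i\ne j$, which proves (11).

Let $S$ and $S'$ be the sets of matrices $O$ arising from $\mu$ and $\mu'$. They are compact, since $O=T_1$ depends continuously on the partition.

By (2) and (11), $e_j(x)=e_j^\circ(O^\intercal x)$. The spanning property implies that the functions $e_j^\circ$, $j\ne0$, together with the constants, span $\mathcal H$. So if $\gamma=\max_{1\le a\le k}h_a$, we can write

$$h_a=z_a+\sum_{j\ne0}\lambda_{aj}e_j^\circ .$$

Split the index $0$ into indices $(0,a)$ with weights $\tilde p_a\ge0$. Set $H_{(0,a),j}=H_{j,(0,a)}=\lambda_{aj}/2$ for $j\ne0$, with all other entries zero. A refinement of an optimal partition satisfies

$$\langle H,B\rangle_F+\sum_az_a\tilde p_a=\sum_a\int h_a(O^\intercal x)\,d\mu_{(0,a)}(x).$$

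There are at most $n_d+k$ indices. By (5) and Lemma 1, the maximum of this expression is the same for $\mu$ and $\mu'$, for every $\tilde p$.

Maximizing also over $\tilde p$ removes the constraints on the new masses. The result is the maximum of $\int\gamma(O^\intercal x)\,d\mu_0$ over optimal partitions. By Lemma 2, $\mu_0$ agrees with $\mu$ on $\mathbb B(r)$, and likewise for $\mu'$. This gives (7). □

### A.3 Proof of Theorem 1

Let $s=d(d-1)$ be the dimension of $\Theta=O(d)\times O(d)$. Let $\kappa=O(d^2\log d)$ be the integer in Lemma 6 (Appendix B), and set

$$m=\kappa(s+1),\qquad N_d=n_d+m+1=O(d^5).$$

Center both measures, denote their densities by $f,f'$, and put $R=\min\{R(\mu),R(\mu')\}$. For $u\in\mathbb R^d$ and $t>0$, define

$$\Psi_\mu(u,t)=\int\left(t-\|x-u\|^2\right)_+d\mu(x)=t^{1+d/2}\int_{\mathbb B(1)}\left(1-\|x\|^2\right)f(u+\sqrt t\,x)\,dx .$$

This function is smooth. For $\theta=(O,O')\in\Theta$, let

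$$g_\theta(u,t)=\Psi_\mu(Ou,t)-\Psi_{\mu'}(O'u,t).$$

**Step 1: matching on nested balls.** Suppose the balls with centers $u_j$ and radii $\sqrt{t_j}$, $1\le j\le m$, are nested and lie in $\mathbb B(r)$ for some $r<R$. We claim that

$$\text{some }\theta\in\Theta\text{ satisfies }g_\theta(u_j,t_j)=0\text{ for all }j.\tag{12}$$

Order the balls increasingly and let $h_j(x)=t_j-\|x-u_j\|^2$. For positive $\lambda_j$, nesting gives

$$\sum_j\lambda_j(h_j)_+=\max_{1\le a\le m+1}\sum_{j\ge a}\lambda_jh_j .$$

Proposition 2 with $k=m+1$ therefore shows that the compact sets

$$\{(\Psi_\mu(Ou_j,t_j))_j:O\in S\}\quad\text{and}\quad\{(\Psi_{\mu'}(Ou_j,t_j))_j:O\in S'\}$$

have the same support function on $(0,\infty)^m$. At a point of differentiability, its gradient belongs to both sets. This proves (12).

**Step 2: one orthogonal map for all radii.** We claim that there is $Q\in O(d)$ such that

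$$u\mapsto\Psi_\mu(u,t)-\Psi_{\mu'}(Qu,t)\ \text{ is flat at }0\text{ for every }t\in(0,R^2).\tag{13}$$

Suppose not. Apply Lemma 6 to the Taylor polynomials at $0$, of all orders, of $\Psi_\mu(\cdot,t)$ and $\Psi_{\mu'}(\cdot,t)$. It gives $t_1,\dots,t_\kappa\in(0,R^2)$ such that no $Q$ achieves flatness at all these values.

Taking $Q=O'O^\intercal$, we see that for each $\theta$ there are $l$ and a multi-index $\alpha$ with $\partial_u^\alpha g_\theta(0,t_l)\ne0$. By continuity and compactness of $\Theta$, there is $\rho>0$ with the following property:

$$\text{for each }\theta\text{ there is }l\text{ such that }g_\theta(\cdot,t)\text{ is not flat at }u\text{ whenever }\|u\|<\rho,\ |t-t_l|<\rho.\tag{14}$$

Choose $m$ distinct numbers $t_{l,j}\in(0,R^2)$, for $1\le l\le\kappa$ and $0\le j\le s$, with $|t_{l,j}-t_l|<\rho$. If the centers $u_{l,j}$ are small enough, then $\|u_{l,j}\|<\rho$, and the balls with these centers and radii $\sqrt{t_{l,j}}$ satisfy the assumptions of Step 1.

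By Lemma 7, we can choose such centers so that, for each $l$, no $\theta$ makes all $s+1$ points $u_{l,j}$ non-flat zeros of the respective functions $g_\theta(\cdot,t_{l,j})$. But (12) gives a $\theta$ for which all $m$ points are zeros. By (14), there is an $l$ for which none of the corresponding zeros is flat. This contradiction proves (13).

**Step 3: recovering the density.** We use an induction on polynomial weights, as in Helgason's proof of the support theorem [11]. Let $g=f-f'\circ Q$. Differentiating in $u$, condition (13) reads

$$\int\left(t-\|x\|^2\right)_+\partial^\alpha g(x)\,dx=0\qquad\text{for all }\alpha\text{ and all }t\in(0,R^2).$$

Let $\mathcal F$ be the set of smooth functions on $\mathbb R$ that vanish on $[R^2,\infty)$. We show that

$$\int P(x)\,\psi(\|x\|^2)\,\partial^\alpha g(x)\,dx=0\tag{15}$$

for all polynomials $P$, all $\psi\in\mathcal F$, and all $\alpha$.

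For constant $P$, this follows from $\psi(z)=\int_0^{R^2}(t-z)_+\psi''(t)\,dt$, valid for $z\ge0$. Every $\psi\in\mathcal F$ has a primitive $\phi\in\mathcal F$, and

$$2x_iP(x)\psi(\|x\|^2)=\partial_i\left(P(x)\phi(\|x\|^2)\right)-(\partial_iP)(x)\,\phi(\|x\|^2).$$

Integration by parts now proves (15) by induction on the degree.

Take $\alpha=0$ and $\psi$ positive on $(-\infty,R^2)$. By density of polynomials, $g=0$ on $\mathbb B(R)$. One of $f$ and $f'\circ Q$ has all its mass in this ball, so both do. Hence $f=f'\circ Q$ everywhere. □

### A.4 Proof of Theorem 2

Let $f_*$ be a radial probability density in $C_c^\infty(\mathbb R^d)$. Choose a nonzero smooth radial function $g$, compactly supported in $\{f_*>0\}$, with $\int g(x)\|x\|^4dx=0$. For $\tau\in[0,1]$, put

$$A_\tau=\mathrm{diag}(\mathrm{Id}_k,-\mathrm{Id}_k,\tau,-\tau,0,\dots,0),\qquad f_\tau(x)=f_*(x)+\epsilon\,g(x)\,x^\intercal A_\tau x .$$

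Since $A_\tau$ is traceless, for small $\epsilon$ these are densities of centered probability measures $\mu_\tau$. The law of $\|X\|$ does not depend on $\tau$. Neither does the covariance, by the condition on $g$. Hence $M_2(\mu_\tau)$ and $\mathsf C(\mu_\tau)$ are constant.

An isomorphism between two of these measures would be an orthogonal map conjugating the corresponding matrices $A_\tau$. Their spectra differ, so the measures are pairwise non-isomorphic.

Let $\nu$ be a centered measure on $\mathbb R^k$. For any coupling,

$$\left\|\mathbb E[XY^\intercal]\right\|_F=\max_U\left\|\mathbb E[(U^\intercal X)Y^\intercal]\right\|_F,$$

where $U\in\mathbb R^{d\times k}$ ranges over matrices with $U^\intercal U=\mathrm{Id}$. Every coupling of $(\|X\|,U^\intercal X)$ with $Y$ lifts to a coupling of $X$ with $Y$. By (6), $\mathsf D(\mu_\tau,\nu)$ therefore depends on $\tau$ only through the set of laws of $(\|X\|,U^\intercal X)$ as $U$ varies.

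Put $T=U^\intercal A_\tau U$ and $z=U^\intercal x$. Averaging $x^\intercal A_\tau x$ over the orthogonal maps that fix the range of $U$ pointwise gives

$$z^\intercal Tz-\frac{\mathrm{Tr}(T)}{d-k}\left(\|x\|^2-\|z\|^2\right).$$

So the law of $(\|X\|,U^\intercal X)$ depends only on $T$.

Every such $T$ satisfies $-\mathrm{Id}\preceq T\preceq\mathrm{Id}$. Conversely, each symmetric $T$ in this range is obtained by taking $U$ to have row blocks $((\mathrm{Id}+T)/2)^{1/2}$, $((\mathrm{Id}-T)/2)^{1/2}$, and $0$. The set of laws is thus independent of $\tau$.

Finally, every measure in $\mathcal P_N$ is isomorphic to one on $\mathbb R^{N-1}$. Taking $k=N-1$ gives the last assertion. □

### A.5 Proof of Theorem 3

We treat both parts together. Fix a large integer $\ell$, and let $T$ be the rotation by $2\pi/\ell$.

* For part 1, let $\rho$ be the uniform measure on the unit circle. Let $K$ be a short closed arc centered at $(1,0)$, and let $\mathcal G=\mathcal H$.
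* For part 2, let $\rho$ have a radial density in $C_c^\infty(\mathbb R^2)$ that is positive on $\mathbb B(2)$. Let $K$ be a small closed disc centered at $(1,0)$, and let $\mathcal G$ be the space of affine functions.

Take $K$ small enough that the sets $K_j=T^jK$, $j\in\mathbb Z/\ell\mathbb Z$, are disjoint and no line meets three of them. In both parts, for every $h$ outside a proper subspace of $\mathcal G$, the set $\{h=0\}$ meets at most two of the $K_j$.

Let $\phi$ be a smooth bump, on the circle or the plane respectively, that is positive exactly on the relative interior of $K$. Polynomials restricted to $K$ form an infinite-dimensional space. So there is a polynomial $P$ such that $\sigma=P\phi\rho$ is nonzero and annihilates all polynomials of degree at most four. Its support is $K$, and after scaling $|P\phi|\le1/2$.

For a word $w\in\{0,1\}^{\mathbb Z/\ell\mathbb Z}$, set

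$$\mu^w=\rho+\sum_jw_j\,(T^j)_\sharp\sigma .$$

These are centered probability measures with the required regularity. They share their moments up to order four.

**Reduction to couplings that split few marks.** A coupling of $\mu^w$ with an $N$-point space is given by measurable functions $\chi_1,\dots,\chi_N\ge0$ summing to one. Given the shared moments, its weights and cost depend only on the linear functional

$$\Lambda_\chi:(h_1,\dots,h_N)\in\mathcal G^N\mapsto\sum_i\int h_i\chi_i\,d\mu^w .$$

Let $\mathcal M$ be the set of all $\Lambda_\chi$. Let $\mathcal M_k$ be the subset for which $\chi$ is constant on each $K_j$, with at most $k$ exceptions. Both sets are compact by weak-* compactness. The set $\mathcal M$ is convex and lies in a space of dimension at most $4N$.

For given $(h_i)$, the maximum of $\Lambda_\chi(h_1,\dots,h_N)$ is attained by assigning each point to the first index maximizing $h_i$. This assignment is constant on every $K_j$ that avoids the zeros of all differences $h_i-h_{i'}$, $i\ne i'$. For a dense set of $(h_i)$, there are at most $N^2$ exceptional $j$.

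Thus $\mathcal M$ and $\mathcal M_{N^2}$ have the same support function. By Carathéodory's theorem,

$$\mathcal M=\mathrm{conv}(\mathcal M_{N^2})\subset\mathcal M_k,\qquad k=(4N+1)N^2.\tag{16}$$

**Universal words.** Call a word *universal* if, for every set $J$ of $k$ positions and every binary pattern on $J$, some cyclic shift of the word has that pattern on $J$.

Let $w,w'$ be universal, and consider any coupling of $\mu^w$ with an $N$-point space. By (16), without changing the weights or the cost, we may assume that $\chi$ is constant on each $K_j$ with $j\notin J$, where $|J|=k$.

Choose a shift $w''$ of $w'$ that agrees with $w$ on $J$. Each $(T^j)_\sharp\sigma$ annihilates $\mathcal G$, so

$$\int h\chi_i\,d(\mu^w-\mu^{w''})=0\qquad\text{for all }h\in\mathcal G\text{ and all }i .$$

Hence $\chi$ also couples $\mu^{w''}$ with the same target at the same cost. Since $\mu^{w''}$ is a rotation of $\mu^{w'}$, the distance from $\mu^{w'}$ to the target is at most that from $\mu^w$. By symmetry the two distances are equal.

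**Counting.** A set $J$ of size $k$ has at least $\ell/k^2$ pairwise disjoint translates. A uniformly random word therefore fails to be universal with probability at most

$$(2\ell)^k(1-2^{-k})^{\ell/k^2},$$

which tends to zero as $\ell\to\infty$. For large $\ell$, there are at least $2^{\ell-1}$ universal words.

An isomorphism between $\mu^w$ and $\mu^{w'}$ is an orthogonal map. It preserves $\rho$, so it maps $\bigcup_{w_j=1}K_j$ onto $\bigcup_{w'_j=1}K_j$. For universal words these sets are nonempty, so the map is one of the $2\ell$ symmetries of the regular $\ell$-gon. Universal words thus give at least $2^{\ell-1}/(2\ell)$ isomorphism classes. □

### A.6 Proof of Corollary 1

By (4), if $\nu$ is dilated by a factor $a$, then $\mathsf D(\mu,\nu)^2-\mathsf D(\mu',\nu)^2$ is an affine function of $a^2$. Hence $\Delta_N(\mu,\mu')=0$ implies $\mu\sim_N\mu'$, and the metric property follows from Theorem 1.

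For the rate, all constants below are universal. Center $\nu$, so that its atoms satisfy $\|y_i\|\le1$. Let $b$ and $\hat b$ be the means of $\mu$ and $\hat\mu_n$. By (6) and Kantorovich duality,

$$L_\mu(p,W)=\max_{\|A\|_F\le1}\ \min_{z}\left\{-4\|A\|_F^2+\sum_ip_iz_i+\int\max_i(h_i-z_i)\,d\mu\right\},$$

where

$$h_i(x)=2\|x-b\|^2\left(\|y_i\|^2+M_2(\nu)\right)+8x^\intercal Ay_i .$$

The $h_i$ are uniformly bounded on $\mathbb B(1)$, so $z$ may be restricted to a bounded cube. The same formula holds for $\hat\mu_n$, and replacing $\hat b$ by $b$ in it changes the value by $O(\|\hat b-b\|)$. Therefore

$$\Delta_N(\hat\mu_n,\mu)\lesssim|\mathsf C(\hat\mu_n)-\mathsf C(\mu)|+\|\hat b-b\|+\sup_{\gamma}\left|\int\gamma\,d(\hat\mu_n-\mu)\right|.$$

Here $\gamma$ ranges over maxima of $N$ functions $a\|x\|^2+\langle u,x\rangle+z$ with $|a|$, $\|u\|$, and $|z|$ bounded by a universal constant.

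The first two terms have expectation $O(n^{-1/2})$, being the errors of a bounded V-statistic and of a sample mean. The class of functions $\gamma$ is uniformly bounded, and its covering numbers in the supremum norm on $\mathbb B(1)$ are at most $(C'/\epsilon)^{N(d+2)}$. Dudley's entropy bound [20] shows that the last term has expectation $O(\sqrt{Nd/n})$. □

## B Auxiliary results

Let $J(d)$ be Jordan's constant, so that every finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup of index at most $J(d)$. By [6], one may take $J(d)=(d+1)!$ for $d\ge71$.

Theorem 3.1 in [7] states the following for a linear algebraic group $G\subset GL_d(\mathbb C)$. Every finite family of Zariski closed cosets with empty intersection has a subfamily of at most $\dim G+(d+1)(1+\log_2J(d))$ members with empty intersection. We use it in the following form.

**Lemma 6** (Helly property). *Let $\kappa=\lfloor\binom d2+(d+1)(1+\log_2J(d))\rfloor$. Let $(P_i,P_i')$ be any family of pairs of real polynomials on $\mathbb R^d$. If every subfamily of at most $\kappa$ equations $P_i=P_i'\circ Q$ has a common solution $Q\in O(d)$, then so does the whole family.*

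*Proof.* By compactness of $O(d)$, we may assume the family is finite. The solution set of each equation in $O(d,\mathbb C)$ is a Zariski closed coset of the stabilizer of $P_i$. By the cited theorem, there is a common complex solution.

Since $O(d)$ is Zariski dense in $O(d,\mathbb C)$, every $O(d)$-invariant polynomial in the coefficients takes the same value on $(P_i)_i$ and $(P_i')_i$. Invariant polynomials separate the orbits of a compact group in a finite-dimensional real representation. Hence there is a common real solution. □

The last lemma adapts the dimension count behind the finite witness theorems [2, 9, 19] to smooth functions.

**Lemma 7** (Non-flat zeros). *Let $\Theta$ be a compact smooth manifold of dimension $s$, and let $g_0,\dots,g_s:\Theta\times\mathbb R^d\to\mathbb R$ be smooth. For almost every $(u_0,\dots,u_s)$, there is no $\theta$ such that each $g_j(\theta,\cdot)$ vanishes at $u_j$ without being flat there.*

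*Proof.* At a non-flat zero, there is a multi-index $\alpha_j$ with

$$\partial_u^{\alpha_j}g_j(\theta,u_j)=0,\qquad\nabla_u\partial_u^{\alpha_j}g_j(\theta,u_j)\ne0 .$$

Fix $\alpha_0,\dots,\alpha_s$. The $s+1$ equations have linearly independent differentials, because their nonzero gradients involve different variables $u_j$. These conditions therefore define a submanifold of $\Theta\times(\mathbb R^d)^{s+1}$ of dimension $d(s+1)-1$. Its projection to $(\mathbb R^d)^{s+1}$ is Lebesgue null. Taking the countable union over the multi-indices proves the lemma. □
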